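\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\ba{{\bm a}}\def\bb{{\bm b}}\def\bc{{\bm c}}\def\be{{\bm e}}
\def\bg{{\bm g}}\def\bp{{\bm p}}\def\bs{{\bm s}}\def\bu{{\bm u}}
\def\bv{{\bm v}}\def\bw{{\bm w}}\def\by{{\bm y}}
\def\cA{{\mathcal A}}\def\cE{{\mathcal E}}\def\cF{{\mathcal F}}
\def\cX{{\mathcal X}}

\begin{document}

\title{The Number of Encoded Blocks in\\ Two-Dimensional Subblock Enumeration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Compression via substring enumeration (CSE) describes a binary string by a linear number of substring counts. Ota and Morita extended the CSE to the flat torus of an $m\times n$ array and showed that polynomially many subblock counts are encoded. We determine the order of this number for a fixed alphabet and $\log_2 n\le m\le n$. With $M=mn$, its maximum is $\Theta(m^2n+M^{4/3}/\log^2M)$, which is $\Theta(n^3)$ for square arrays. For a memoryless source with positive symbol probabilities, it is $M\exp\{(\gamma+o(1))\sqrt{\ln M}\}$ in probability, where $\gamma>0$ is given explicitly by R\'enyi entropies of the source. Both results also hold for the number of minimal forbidden blocks of the torus. As a consequence, if the uniform coding rule that the algorithm uses for small blocks is applied to all blocks, then the codeword length per symbol diverges for every such source.
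\end{abstract}

\section{Introduction}
Compression via substring enumeration (CSE) goes back to Dub\'e and Beaudoin~\cite{DB10}. It sends the numbers of occurrences of the substrings of a circular string, and skips a count when the counts of shorter substrings force it. Yokoo gave a universal version~\cite{Yo11}, and Dub\'e and Yokoo showed that only linearly many counts are sent for a binary string~\cite{DY11}. The CSE is closely related to antidictionary coding~\cite{OM13}. Over a fixed alphabet, the antidictionary, that is, the set of minimal forbidden words, also has linear size, both for strings~\cite{CMR98} and for circular strings~\cite{FRR19}.

In~\cite{OM17}, Ota and Morita introduced a CSE for two-dimensional (2D) sources; see also the journal version with Manada~\cite{OMM19}. It counts subblocks of the flat torus of the input, and sends a count only if the block passes both a test on columns and a test on rows. They showed that the number of counts sent is polynomial. Minimal forbidden patterns in two dimensions were considered in~\cite{BFM05,OM14}, and extremal numbers of tandems, quartics and runs in 2D strings were studied in~\cite{CRRWZ20,GGL21}. To our knowledge, however, neither the order of the number of counts sent nor the order of the size of the 2D antidictionary has been determined.

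We ask whether the linearity of the CSE survives in two dimensions, and if not, what replaces it. Let the input have size $m\times n$ with $\log_2n\le m\le n$, let $M=mn$, and fix the alphabet. We prove that the maximum number of encoded blocks is
\[
\Theta\bigl(m^2n+M^{4/3}/\log^2M\bigr).
\]
The upper bound does not follow by applying the one-dimensional bound to each height, since the columns form a large alphabet. In fact, blocks of a single size can contribute $M^{4/3-o(1)}$ counts. We also prove that linearity fails for typical inputs. A memoryless source with positive symbol probabilities gives $M\exp\{(\gamma+o(1))\sqrt{\ln M}\}$ encoded blocks, and we compute $\gamma$. The antidictionary of the torus obeys the same two laws.

We use three ideas from other work. The first is the Loomis--Whitney inequality~\cite{LW49}. The second is the distinction between heavy and light edges of a tree~\cite{ST83}, applied to two trees at once as in~\cite{GGN13}. The third is to let opposite corners of a block touch an antidiagonal, which was used in~\cite{GGL21} to produce many runs.

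\section{Basic Notations and Definitions}
\subsection{Blocks, Interiors, and Sides}
We mostly follow the notation of~\cite{OM17}. Fix $\cX=\{0,\dots,J-1\}$ with $J\ge2$. The set of blocks over $\cX$ with height $k$ and width $l$ is $\cX^{[k,l]}$. The height and width of $\bb$ are written $|\bb|_r$ and $|\bb|_c$. Horizontal and vertical concatenation are written with ``$:$'' and ``$/$''. If $|\bb|_c\ge2$, we write $\bb=\ba\!:\!\bw\!:\!\bc$, where $\ba$ and $\bc$ are the first and last columns. If $|\bb|_r\ge2$, we write $\bb=\be/\bv/\bg$, where $\be$ and $\bg$ are the first and last rows. Those of $\ba\!:\!\bw$, $\bw\!:\!\bc$, $\be/\bv$, $\bv/\bg$ that are defined are the \emph{maximal subblocks} of $\bb$.

A block of size $(k+2)\times(l+2)$ with $k,l\ge1$ consists of a $k\times l$ \emph{interior}, four corners, and four \emph{sides}. The sides do not include the corners. Thus the left and right sides are words of length $k$, and the top and bottom sides are words of length $l$.

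\subsection{Flat Torus and Antidictionary}
The input is $\bp\in\cX^{[m,n]}$ with $2\le m\le n$, and $M=mn$. Its flat torus is the doubly periodic extension of $\bp$ to $\mathbb Z^2$. We consider only blocks of height at most $m$ and width at most $n$. An \emph{occurrence} of $\bb$ is a rectangle with content $\bb$, taken modulo the periods $(m,0)$ and $(0,n)$. The number of occurrences is $N(\bb)$, and $N(\bb)=M$ for an empty block. For each size,
\begin{equation}\label{eq:sum}
\sum_{\bb\in\cX^{[k,l]}}N(\bb)=M.
\end{equation}
The \emph{sides of an occurrence} are the four words adjacent to it from outside. The input is \emph{primitive} if no nonzero translation of the torus preserves it. In that case $N$ is the count used in~\cite{OM17}.

A block is \emph{minimal forbidden} if it does not occur but all its maximal subblocks do. Let $\cF(\bp)$ be the set of such blocks with at least two cells. Apart from at most $J$ single symbols, this is the antidictionary of the torus.

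Implied constants may depend on $J$, and in Section~\ref{sec:iid} also on the source and on fixed accuracy parameters.

\section{Review of Two-Dimensional CSE}\label{sec:rev}
The two tests of~\cite{OM17} are
\begin{align}
0<N(\ba\!:\!\bw)<N(\bw),&\quad 0<N(\bw\!:\!\bc)<N(\bw),\label{eq:C}\\
0<N(\be/\bv)<N(\bv),&\quad 0<N(\bv/\bg)<N(\bv).\label{eq:R}
\end{align}
Call a block with at least two cells \emph{active} if it satisfies (\ref{eq:C}) when its width is at least two, and (\ref{eq:R}) when its height is at least two. Let $\cA(\bp)$ be the set of active blocks.

The algorithm encodes $J-1$ symbol counts and then the counts of the active blocks, with one exception. For each length, one column and one row are distinguished, and a block is skipped if one of $\ba,\bc,\be,\bg$ is distinguished. The distinguished column or row is the lexicographically largest one whose middle part occurs. We use only that it begins and ends with $J-1$. Let $\cE(\bp)$ be the set of active blocks that are not skipped. We call them the \emph{encoded blocks}.

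Three observations will be used throughout.
\begin{enumerate}
\item[(i)] $\cE(\bp)\cup\cF(\bp)\subset\cA(\bp)$. Indeed, if $\bb\in\cF(\bp)$ and $N(\ba\!:\!\bw)=N(\bw)$, then $N(\bb)=N(\bw\!:\!\bc)>0$, a contradiction. The other inequalities follow in the same way.
\item[(ii)] An active block that does not occur is in $\cF(\bp)$.
\item[(iii)] An active block of height and width at least two is in $\cE(\bp)$ if its top right and bottom left corners are $0$.
\end{enumerate}

Let $I(\bb)$ be one plus the minimum of $N(\ba\!:\!\bw)$, $N(\bw\!:\!\bc)$, $N(\bw)-N(\ba\!:\!\bw)$ and $N(\bw)-N(\bw\!:\!\bc)$. Define $I'(\bb)$ in the same way from rows. The count of a small encoded block is assigned the probability
\begin{equation}\label{eq:unif}
1/\min\{I(\bb),I'(\bb)\},
\end{equation}
where an undefined term is omitted. For larger blocks, the algorithm instead uses a ratio of the numbers of arrays consistent with the counts after and before the current step.

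\section{Evaluation in the Worst Case}
Our first result is the following.

\begin{theorem}\label{th:worst}
Let $\Phi(m,n)=m^2n+M^{4/3}/\log^2M$.
\begin{enumerate}
\item[(a)] For all $2\le m\le n$ and $\bp\in\cX^{[m,n]}$, we have $|\cA(\bp)|=O(\Phi(m,n))$.
\item[(b)] If $n$ is sufficiently large and $\log_2n\le m\le n$, then some primitive $\bp$ with entries in $\{0,1\}$ satisfies $|\cE(\bp)\cap\cF(\bp)|=\Omega(\Phi(m,n))$.
\end{enumerate}
In the range of (b), the maxima of $|\cE(\bp)|$ and of $|\cF(\bp)|$ are therefore both $\Theta(\Phi(m,n))$.
\end{theorem}

\subsection{Upper Bound}
We need five lemmas. None of them uses $m\le n$, so each also holds with rows and columns exchanged.

\begin{lemma}\label{le:trie}
For each height $k$, at most $2M$ blocks $\bw\!:\!\bc$, with $\bc$ a column, satisfy $0<N(\bw\!:\!\bc)<N(\bw)$. The same holds for blocks $\ba\!:\!\bw$. Hence, for fixed $k_0$, there are $O(M)$ active blocks of height or width at most $k_0$.
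\end{lemma}
\begin{IEEEproof}
Read column by column, the occurring blocks of height $k$ form a trie with at most $M$ leaves. The blocks in question are the children of its branching nodes, and there are at most $2M$ of these. For $\ba\!:\!\bw$, read from right to left. It follows that at most $2J^kM$ active blocks have height $k$ and width at least two. This bound and its transpose give the last claim.
\end{IEEEproof}

In the rest of this subsection, $\bu$ ranges over the nonempty occurring blocks of height at most $m-2$ and width at most $n-2$.

Suppose that, for each $\bu$, some of its possible left, right, top and bottom sides have been \emph{marked}. Let $C(k,l)$ be the number of occurrences of blocks $\bu\in\cX^{[k,l]}$ at which the left side, the right side, and at least one other side are marked. Let $R(k,l)$ be the number at which the top side, the bottom side, and at least one other side are marked.

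\begin{lemma}\label{le:LW}
At most $J^4(C(k,l)R(k,l))^{2/3}$ active blocks have a $k\times l$ interior and four marked sides.
\end{lemma}
\begin{IEEEproof}
Fix the interior $\bu$, and let $C_\bu$ and $R_\bu$ be its contributions to $C(k,l)$ and $R(k,l)$. Let $T$ be the set of quadruples of sides of the blocks in question with interior $\bu$. The Loomis--Whitney inequality~\cite{LW49} states that $|T|^3\le|T_1||T_2||T_3||T_4|$, where $T_i$ is the projection of $T$ that omits the $i$th coordinate.

The maximal subblocks of an active block occur. So each triple in $T_i$ is seen at some occurrence of $\bu$, and different triples in $T_i$ are seen at different occurrences. Two of the projections thus have size at most $C_\bu$, and the other two at most $R_\bu$. Hence $|T|\le(C_\bu R_\bu)^{2/3}$. There are $J^4$ choices of corners, and by the Cauchy--Schwarz inequality,
\begin{align*}
\sum_\bu(C_\bu R_\bu)^{2/3}&\le\Bigl(\sum_\bu\sqrt{C_\bu R_\bu}\Bigr)^{4/3}\\
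&\le(C(k,l)R(k,l))^{2/3}.
\end{align*}
\end{IEEEproof}

\begin{lemma}\label{le:sum}
Let $\xi,\zeta$ be nonnegative functions of two positive integers. Suppose that $\sum_jj\,\xi(i,j)\le A$ for every $i$, and $\sum_ii\,\zeta(i,j)\le A$ for every $j$. Then, for $h\ge1$,
\[
\sum_{\max(i,j)\ge h}(\xi(i,j)\zeta(i,j))^{2/3}=O(A^{4/3}h^{-1/6}).
\]
\end{lemma}
\begin{IEEEproof}
Consider the box $r\le i<2r$, $s\le j<2s$, where $r$ and $s$ are powers of two. On it, $\xi\zeta\le A^2/(rs)$ at each point, $\sum\xi\le rA/s$, and $\sum\zeta\le sA/r$. By the Cauchy--Schwarz inequality, the box contributes at most
\[
(A^2/rs)^{1/6}\sum\sqrt{\xi\zeta}\le A^{4/3}(rs)^{-1/6}.
\]
Now sum over the boxes with $\max(r,s)>h/2$.
\end{IEEEproof}

We will use two markings. The first one serves for large blocks.

\begin{lemma}\label{le:heavy}
One can choose for each $\bu$ one left side and one right side, called \emph{heavy}, with the following property. If $x(\bu)$ is the number of occurrences of $\bu$ at which neither the left nor the right side is heavy, then for each $k$,
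\begin{equation}\label{eq:heavy}
\sum_{|\bu|_r=k}|\bu|_c\,x(\bu)\le M\log_2^2M.
\end{equation}
\end{lemma}
\begin{IEEEproof}
For an occurring block $\by$ of height $k$ and width less than $n$, possibly zero, let $\ba(\by)$ be a most frequent column immediately to its left. Let $\bc(\by)$ be a most frequent column immediately to its right. If $\bc\ne\bc(\by)$, then $N(\by\!:\!\bc)\le N(\by)/2$, and similarly on the left.

Count the pairs consisting of an occurrence of some $\bu$ of height $k$ and a splitting $\bu=\by\!:\!\by'$, with $0\le|\by|_c<|\bu|_c$, such that the left side is not $\ba(\by)$ and the right side is not $\bc(\by')$. Such a pair is determined by the position where $\by'$ starts and the widths of $\by$ and $\by'$. Fix the position. As a block grows from it to the right, its count is nonincreasing and stays between $1$ and $M$. The count is therefore halved at most $\log_2M$ times, which leaves at most $\log_2M$ possible widths for $\by'$. The same holds for $\by$. So there are at most $M\log_2^2M$ pairs.

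For each $\bu$, take the one of its $|\bu|_c$ splittings that appears in the fewest pairs, and declare $\ba(\by)$ and $\bc(\by')$ heavy.
\end{IEEEproof}

The second marking serves for small blocks. Put
\[
S=M^{1/60},\qquad\eta=\lfloor\tfrac12\log_JS\rfloor,
\]
and assume that $M$ is so large that $\eta\ge1$. Call $\bu$ \emph{small} if its height and width are at most $S$. Call it \emph{frequent} if it is small and $N(\bu)\ge M/S^9$. Call a word \emph{cheap} if deleting at most $2\eta$ symbols from each end can leave either the empty word or a segment of a row or column of a frequent block.

By (\ref{eq:sum}), there are at most $S^{11}$ frequent blocks. Each has at most $2S^3$ segments, and there are at most $2S$ words of length at most $2\eta$. Hence
\begin{equation}\label{eq:cheap}
\text{the number of cheap words is }O(S^{16}).
\end{equation}
For $i\ge1$, let $K_i$ be the set of integers in $[i\eta,(i+1)\eta)$.

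\begin{lemma}\label{le:cap}
Mark a side of $\bu$ if $\bu$ is frequent and the side is not cheap. Then, for every $i\ge1$,
\[
\sum_l l\max_{k\in K_i}C(k,l)\le2M/\eta.
\]
\end{lemma}
\begin{IEEEproof}
Consider the rectangles in $\mathbb Z^2$ that have height in $K_i$, have frequent content, and have left, right and top sides that are not cheap. Call the top $\eta$ rows of such a rectangle its \emph{cap}. We claim that two caps that intersect are equal.

Let $W$ and $W'$ be the two rectangles. Their top rows are less than $\eta$ apart, so their bottom rows are less than $2\eta$ apart. Their column intervals intersect. Suppose that $W'$ starts to the right of $W$. Then the left side of $W'$ lies in a column of $W$, except for fewer than $2\eta$ cells at each end. That side is then cheap, a contradiction. By symmetry, $W$ and $W'$ have the same first column, and likewise the same last column. If $W'$ starts below $W$, then the top side of $W'$ is a row of $W$, and is again cheap. So the top rows agree too, which proves the claim.

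The family of caps is invariant under the periods. If $t_l$ is the number of caps of width $l$ modulo the periods, then disjointness gives $\sum_l\eta\,l\,t_l\le M$. A rectangle is determined by its cap and its height, so each size $k\times l$ with $k\in K_i$ has at most $t_l$ occurrences of this kind. The same argument applies with the bottom side in place of the top side. Adding the two bounds proves the lemma.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:worst}(a)]
We may assume that $M$ is large. By Lemma~\ref{le:trie}, it is enough to count active blocks $\bb$ with a nonempty interior $\bu$. Let $\bu$ have size $k\times l$.

\emph{1) The interior is not small.}
Choose heavy sides in all four directions by Lemma~\ref{le:heavy} and its transpose. We first count the blocks that have a heavy side. Suppose that $k\le l$. The case $l<k$ is symmetric, since then $l\le m$.

If the left side is heavy, then $\bb$ is determined by $\bw\!:\!\bc$ and two corners. By Lemma~\ref{le:trie}, this gives at most $2J^2M$ blocks for each of at most $m$ heights. The same holds for the right side. These cases contribute $O(m^2n)$.

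Suppose that neither of these sides is heavy, but the top side is. Then $\bb$ is determined by $\bv/\bg$ and two corners. An occurrence of $\bv/\bg$ contains an occurrence of $\bu$ that is counted by $x(\bu)$, and is determined by it. So there are at most $J^2x(\bu)$ such blocks for each $\bu$. The same holds for the bottom side. By (\ref{eq:heavy}) and $l\ge k$, these cases contribute at most
\[
2J^2\sum_{k\le m}\frac{M\log_2^2M}{k}=O(M\log^3M).
\]

For the blocks with no heavy side, mark every side that is not heavy. By (\ref{eq:heavy}) and its transpose, $C$ and $R$ satisfy the hypothesis of Lemma~\ref{le:sum} with $A=M\log_2^2M$. Lemmas~\ref{le:LW} and~\ref{le:sum}, with $h=S$, bound the number of these blocks by $O(M^{4/3-1/360}\log^{8/3}M)$.

\emph{2) The interior is small but not frequent.}
Marking all sides of a single $\bu$ in Lemma~\ref{le:LW} shows that at most $J^4N(\bu)^{4/3}$ active blocks have interior $\bu$. By (\ref{eq:sum}), the total is at most
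\[
J^4S^2M(M/S^9)^{1/3}=J^4M^{4/3-1/60}.
\]

\emph{3) The interior is frequent and some side is cheap.}
The block is determined by the direction and content of that side, two corners, and the maximal subblock that omits the side. This subblock occurs, so it has at most $S^2M$ possible values. By (\ref{eq:cheap}), the total is $O(S^{18}M)=O(M^{13/10})$.

\emph{4) The interior is frequent and no side is cheap.}
Here $k,l>4\eta$, because shorter words are cheap. Use the marking of Lemma~\ref{le:cap}, and put
\begin{align*}
\xi(i,j)&=\sum_{l\in K_j}\max_{k\in K_i}C(k,l),\\
\zeta(i,j)&=\sum_{k\in K_i}\max_{l\in K_j}R(k,l).
\end{align*}
By Lemma~\ref{le:cap} and its transpose, these satisfy the hypothesis of Lemma~\ref{le:sum} with $A=2M/\eta^2$. Bound $C$ and $R$ by the maxima above, and apply H\"older's inequality to the sum over $l$ and to the sum over $k$. This gives
\[
\sum_{k\in K_i,\,l\in K_j}\!\!(C(k,l)R(k,l))^{2/3}\le\eta^{2/3}(\xi(i,j)\zeta(i,j))^{2/3}.
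\]
By Lemmas~\ref{le:LW} and~\ref{le:sum}, with $h=1$, the total is
\[
O\bigl(\eta^{2/3}(M/\eta^2)^{4/3}\bigr)=O(M^{4/3}/\log^2M).
\]

Each of the four cases contributes $O(\Phi(m,n))$.
\end{IEEEproof}

\subsection{Lower Bound}
Fix a size, a set of interiors, and for each of the four directions a set of at least two sides. The corresponding \emph{product family} consists of all blocks with zero corners whose interior and sides are taken from these sets.

\begin{lemma}\label{le:prod}
Suppose that all maximal subblocks of all members of a product family occur in the torus of $\bp$. Then all but at most $M$ members belong to $\cE(\bp)\cap\cF(\bp)$.
\end{lemma}
\begin{IEEEproof}
Changing the left side of a member gives another member with the same $\bw$. So $\bw$ occurs with two different columns on its left, and $0<N(\ba\!:\!\bw)<N(\bw)$. The other directions are the same, so every member is active. By (\ref{eq:sum}), at most $M$ members occur. Now use (ii) and (iii).
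\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:worst}(b)]
We give one input for each term of $\Phi$.

\emph{1) The term $M^{4/3}/\log^2M$.}
Put $s=\lceil\frac13\log_2M\rceil+1$. Since $\log_2M\le m+\log_2m$, we have $2s\le m-1$ for large $n$. The first $m-1$ rows and $n-1$ columns thus contain $Z=\Theta(M/s^2)$ disjoint squares of size $2s\times2s$. Let $d$ be the largest integer with $4s\,8^d\le Z$. Then $1\le d\le s-1$ and $2^d=\Theta(M^{1/3}/s)$.

For each size $k\times l$ with $s<k,l\le2s$, take the product family of blocks of that size with zero interior, whose sides are arbitrary binary words with period $d$. It has $2^{4d}$ members. Call a member a \emph{generator} if it has height $2s$ and a zero top or bottom side, or if it has width $2s$ and a zero left or right side. There are at most $4s\,8^d$ generators.

Write each generator in its own square. Fill the last row and the last column of $\bp$ with ones, and all remaining cells with zeros. No other row or column consists only of ones, so $\bp$ is primitive.

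Delete the bottom row of any member. Continue its left and right sides periodically downwards, with zeros between them, and close it with a zero row at height $2s$. The result is a generator that contains the truncated member. The other three maximal subblocks occur for the same reason. Lemma~\ref{le:prod}, applied to each size, gives
\[
|\cE(\bp)\cap\cF(\bp)|\ge s^2(2^{4d}-M)=\Omega(M^{4/3}/s^2).
\]

\emph{2) The term $m^2n$.}
If $n>m^3$, then $m^2n<M^{5/4}$ and the first input suffices. Assume $n\le m^3$, and put $r=\lfloor m/27\rfloor$.

For a set $\Delta=\{0,d_1,d_2\}$ with $1\le d_1<d_2\le r$, define a \emph{patch} on the cells $(i,j)\in[-9r,9r]^2$. Its entry is $1$ if $i+j=0$ or $j-i\in\Delta$, and $0$ otherwise. Take
\[
t=\min\Bigl\{\binom r2,\Bigl\lfloor\frac n{27r}\Bigr\rfloor\Bigr\}=\Omega(n/m)
\]
patches with different sets $\Delta$. Place them in the same rows of $\bp$, with left edges $27r$ apart, and fill the rest with zeros. The nonzero rows form one proper cyclic interval. The maximal intervals of nonzero columns carry different patches. Hence $\bp$ is primitive. Moreover, a rectangle in $\mathbb Z^2$ of height and width at most $8r$ meets at most one copy of one patch.

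Choose one of the $t$ sets $\Delta$, and even integers $\alpha,k,l$ with
\[
0<\alpha\le2r,\qquad4r<l\le6r<k\le8r.
\]
Let $\bb_0$ be the binary $k\times l$ block, indexed from $(0,0)$, whose entry at $(i,j)$ is $1$ exactly when $j-i-\alpha\in\Delta$. Its four corners are $0$, since $l<k$ and $l-1-\alpha>r$. Obtain $\bb$ from $\bb_0$ by changing the top left and bottom right corners to $1$. The top row of $\bb$ determines $\alpha$ and $\Delta$, so this gives $tr^3=\Omega(m^2n)$ different blocks.

In the patch for $\Delta$, consider the three $k\times l$ rectangles whose top left cell $(i_0,j_0)$ satisfies
\[
j_0-i_0=-\alpha,\qquad i_0+j_0\in\{2,\ 0,\ 2-k-l\}.
\]
These cells have integer coordinates, and the rectangles lie inside the patch. The first rectangle misses the antidiagonal $i+j=0$, so its content is $\bb_0$. The second meets the antidiagonal only in its top left corner, so it contains $\ba\!:\!\bw$ and $\be/\bv$. The third meets it only in its bottom right corner, so it contains $\bw\!:\!\bc$ and $\bv/\bg$. The block $\bb_0$ has the same $\bw$ and $\bv$ as $\bb$, and differs from $\bb$ in each of $\ba,\bc,\be,\bg$. Hence $\bb$ is active, and it is encoded by (iii).

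Finally, suppose that $\bb$ occurs. The occurrence meets just one patch. Each of the three diagonals of ones inherited from $\bb_0$ has at least two cells, and at most one of these is on the antidiagonal. So they lie on the three diagonal lines of that patch. The two changed corners are on none of these lines, so both are on the antidiagonal. This is impossible, because their values of $i+j$ differ. By (ii), $\bb\in\cF(\bp)$.
\end{IEEEproof}

\section{Evaluation for Memoryless Sources}\label{sec:iid}
Let the entries of $X=X^{[m,n]}$ be independent with a fixed distribution $P$, where $P(x)>0$ for all $x\in\cX$. For a block or word $\bb$, let $P(\bb)$ be the product of the probabilities of its entries. Entropies and divergences are in nats. Put $H=H(P)$ and
\begin{align*}
\phi(\theta)&=\ln\sum_{x\in\cX}P(x)^{1-\theta},\\
\gamma&=\frac4{\sqrt H}\max_{0\le\theta\le1/2}\sqrt{\phi(\theta)\phi(\bar\theta)},
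\end{align*}
where $\bar\theta=\frac12-\theta$. The function $\phi$ is strictly increasing and $\phi(0)=0$, so $\gamma>0$. Note that $\phi(\theta)/\theta$ is the R\'enyi entropy of order $1-\theta$.

\begin{theorem}\label{th:iid}
Let $n\to\infty$ with $\log_2n\le m\le n$. For every $\varepsilon>0$, with probability tending to one,
\begin{align*}
Me^{(\gamma-\varepsilon)\sqrt{\ln M}}&\le|\cE(X)\cap\cF(X)|\\
&\le|\cA(X)|\le Me^{(\gamma+\varepsilon)\sqrt{\ln M}}.
\end{align*}
\end{theorem}

For uniform $P$ we have $\gamma=\sqrt{\ln J}$. Thus an array of fair bits has $M\,2^{(1+o(1))\sqrt{\log_2M}}$ encoded blocks.

Put $\lambda=\sqrt{(\ln M)/H}$. The proof rests on two lemmas. We also use the following facts on types~\cite[Sec.~11.1]{CT06}. There are at least $(t+1)^{-J}e^{tH(Q)}$ words of length $t$ and type $Q$, and each has probability $e^{-t(H(Q)+D(Q\|P))}$.

\begin{lemma}\label{le:large}
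For fixed $\delta>0$, the expected number of active blocks with more than $(1+2\delta)\lambda^2$ cells is $O(M)$.
\end{lemma}
\begin{IEEEproof}
By Lemma~\ref{le:trie}, we need only consider sizes $k\times l$ with $k,l>k_0$, where $k_0$ is a large constant. By symmetry, let $k\le l$. For $k_0$ large enough, the number $V=k(l-2)$ of cells of $\bw$ satisfies $V\ge kl/2$ and $V\ge(1+\delta)\lambda^2$. Define $\beta>0$ by $H-2\beta=H/(1+\delta)$. Then $M\le e^{(H-2\beta)V}$.

Let $W$ be the content of a fixed $k\times(l-2)$ rectangle. By the Chernoff bound, the event $P(W)>e^{-(H-\beta)V}$ has probability $e^{-\Omega(V)}$. Given any other value of $W$, the probability of an occurrence disjoint from the fixed one is at most $Me^{-(H-\beta)V}\le e^{-\beta V}$.

At most $4V$ nonzero translations $\tau$ of the torus give an overlapping rectangle. For each of them, consider the pairs $\{z,z+\tau\}$ with $z$ in the rectangle. Each pair meets at most two others, so at least $V/3$ of them are pairwise disjoint. The two rectangles therefore agree with probability at most $(\sum_xP(x)^2)^{V/3}$. Altogether,
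\[
\Pr\{N(W)\ge2\}=O(e^{-ckl})
\]
for some constant $c>0$.

An active block has $N(\bw)\ge2$. It is determined by $\ba$ and by an occurrence of $\bw$ that is followed by $\bc$. So the expected number of active $k\times l$ blocks is $O(MJ^{\sqrt{kl}}e^{-ckl})$. The sum over all $k$ and $l$ is $O(M)$.
\end{IEEEproof}

The same pairing argument shows that $X$ fails to be primitive with probability at most $M(\sum_xP(x)^2)^{M/3}$. Theorem~\ref{th:iid} therefore also holds conditionally on primitivity.

\begin{lemma}\label{le:int}
Fix $\rho>0$, with $\rho=1$ if $P$ is uniform, and let $G=\ln M+O(\lambda)$. There are integers $k=\rho\lambda+O(\sqrt\lambda)$ and $l=\lambda/\rho+O(\sqrt\lambda)$, and at least $e^{G-O(\sqrt\lambda)}$ blocks $\bu\in\cX^{[k,l]}$, such that each satisfies $P(\bu)=e^{-G+O(\sqrt\lambda)}$.
\end{lemma}
\begin{IEEEproof}
Suppose that $P$ is uniform. Put $V=G/\ln J$, $i=\lceil\sqrt V\rceil$ and $j=\lfloor\sqrt{i^2-V}\rfloor$. Then $i=\lambda+O(1)$ and $j=O(\sqrt\lambda)$. With $k=i-j$ and $l=i+j$, we get $kl=V+O(\sqrt\lambda)$. Take all blocks of this size.

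Otherwise, put $k=\lfloor\rho\lambda\rfloor$ and $l=\lfloor\lambda/\rho\rfloor$. A block with $klP(x)+O(1)$ copies of each symbol $x$ has $-\ln P(\bu)=G+O(\lambda)$. Take two symbols with different probabilities. By replacing $O(\lambda)$ copies of one of them by the other, we reach $-\ln P(\bu)=G+O(1)$. The resulting type $Q$ differs from $P$ by $O(1/\lambda)$, so $klD(Q\|P)=O(1)$ and $klH(Q)=G+O(1)$. Take all blocks of type $Q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:iid}]
\emph{1) Upper bound.}
Let $\bb$ have size $k\times l$ with $k,l\ge3$. Let $\bs_1,\dots,\bs_4$ be its left, right, top and bottom sides. The maximal subblock that omits $\bs_i$ also omits two corners, so it occurs with probability $O(MP(\bb)/P(\bs_i))$. If $\bb$ is active, all four maximal subblocks occur. A minimum is at most a weighted geometric mean, and $2\theta+2\bar\theta=1$. So for every $\theta\in[0,\frac12]$,
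\[
\Pr\{\bb\in\cA(X)\}\le\frac{O(M)\,P(\bb)}{(P(\bs_1)P(\bs_2))^{\theta}(P(\bs_3)P(\bs_4))^{\bar\theta}}.
\]
The sum of the right-hand side over $\bb\in\cX^{[k,l]}$ factors over the cells, and is at most
\[
O(M)\exp\{2k\phi(\theta)+2l\phi(\bar\theta)\}.
\]
By continuity, we can choose $\theta$ with $k\phi(\theta)=l\phi(\bar\theta)$. The exponent then equals $4\sqrt{kl\phi(\theta)\phi(\bar\theta)}\le\gamma\sqrt{Hkl}$.

There are $O(\lambda^4)$ sizes with $kl\le(1+2\delta)\lambda^2$. Together with Lemmas~\ref{le:trie} and~\ref{le:large}, this gives
\[
E\bigl[|\cA(X)|\bigr]=O\bigl(\lambda^4Me^{\gamma\sqrt{(1+2\delta)\ln M}}\bigr).
\]
Choose $\delta$ with $\gamma\sqrt{1+2\delta}<\gamma+\varepsilon$, and apply Markov's inequality.

\emph{2) Lower bound.}
Let $\theta$ attain the maximum in the definition of $\gamma$. Then $0<\theta<\frac12$, so $\phi'(\theta)\phi(\bar\theta)=\phi(\theta)\phi'(\bar\theta)$. Put $\rho=\sqrt{\phi(\bar\theta)/\phi(\theta)}$, which is $1$ for uniform $P$. We obtain
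\begin{align}
\rho\lambda\phi'(\theta)&=(\lambda/\rho)\phi'(\bar\theta)=:B,\label{eq:B}\\
\rho\lambda\phi(\theta)&=(\lambda/\rho)\phi(\bar\theta)=\tfrac\gamma4\sqrt{\ln M}.\label{eq:g}
\end{align}
We build a product family. Its interiors, of size $k\times l$, are given by Lemma~\ref{le:int} with
\[
G=\ln M-3B-\lambda^{2/3}.
\]

For the sides, put $Q_\theta(x)=P(x)^{1-\theta}e^{-\phi(\theta)}$. Then
\begin{align*}
-\sum_xQ_\theta(x)\ln P(x)&=\phi'(\theta),\\
H(Q_\theta)&=(1-\theta)\phi'(\theta)+\phi(\theta).
\end{align*}
As left and right sides, take all words of length $k$ of one type within $O(1/k)$ of $Q_\theta$. As top and bottom sides, take all words of length $l$ of one type within $O(1/l)$ of $Q_{\bar\theta}$. By (\ref{eq:B}), every side has probability $e^{-B+O(\sqrt\lambda)}$. By (\ref{eq:B}) and (\ref{eq:g}), the number of left sides, and of right sides, is at least
\[
\exp\{(1-\theta)B+\tfrac\gamma4\sqrt{\ln M}-O(\sqrt\lambda)\}.
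\]
The same holds for the top and bottom sides with $\bar\theta$ in place of $\theta$. Since $2(1-\theta)+2(1-\bar\theta)=3$, the size of the family is at least
\begin{equation}\label{eq:size}
e^{G+3B+\gamma\sqrt{\ln M}-O(\sqrt\lambda)}=Me^{\gamma\sqrt{\ln M}-O(\lambda^{2/3})}.
\end{equation}

A maximal subblock of a member consists of an interior, three sides and two corners. For large $n$, its probability is
\[
e^{-G-3B+O(\sqrt\lambda)}\ge M^{-1}e^{\lambda^{2/3}/2}.
\]
Since $m\ge\log_2n=\Omega(\lambda^2)$, the array contains $\Omega(M/\lambda^2)$ disjoint rectangles of size $(k+2)\times(l+2)$. Their contents are independent. So a given maximal subblock fails to occur with probability at most $\exp\{-\Omega(\lambda^{-2}e^{\lambda^{2/3}/2})\}$. There are only $e^{O(\lambda^2)}$ such subblocks, so all of them occur with probability tending to one. Lemma~\ref{le:prod} and (\ref{eq:size}) complete the proof.
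\end{IEEEproof}

The rule (\ref{eq:unif}) needs no enumeration of arrays, so one might wish to use it for blocks of every size. Theorem~\ref{th:iid} rules this out.

\begin{corollary}\label{co:unif}
Suppose that the count of every encoded block is assigned the probability (\ref{eq:unif}). Let $\ell_u(X)$ be the sum of the negative binary logarithms of these probabilities. Under the assumptions of Theorem~\ref{th:iid},
\[
\frac{\ln(\ell_u(X)/M)}{\sqrt{\ln M}}\to\gamma\quad\text{in probability.}
\]
In particular, the codeword length per symbol tends to infinity in probability.
\end{corollary}
\begin{IEEEproof}
For an active block, each of $I(\bb)$ and $I'(\bb)$ that is defined lies between $2$ and $M$. Hence $|\cE(X)|\le\ell_u(X)\le|\cE(X)|\log_2M$.
\end{IEEEproof}

Corollary~\ref{co:unif} does not apply to the codeword length of the algorithm in~\cite{OM17} itself, whose probabilities for large blocks telescope. For that algorithm, Theorems~\ref{th:worst} and~\ref{th:iid} give the number of calls to the entropy coder.

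\section{Conclusion}
We determined how many counts the 2D CSE encodes for a fixed alphabet and $\log_2n\le m\le n$. The maximum is $\Theta(m^2n+M^{4/3}/\log^2M)$. For a memoryless source with positive symbol probabilities, the number is $M\exp\{(\gamma+o(1))\sqrt{\ln M}\}$ in probability. The same formulas give the size of the antidictionary of the flat torus. Thus the linearity of the one-dimensional CSE fails in two dimensions even for typical inputs, and coding every count by the uniform rule expands such inputs by an unbounded factor.

\end{document}
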